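# EXPONENTIAL WORST-CASE LOWER BOUNDS FOR CONVEX MAJORIZATION OF $\ell_1$-PENALIZED HARD SIGMOID NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, He, and Pang train nonsmooth deep networks by treating the neuron outputs as variables, penalizing the layer equations in the $\ell_1$-norm, and minimizing successive convex majorants. We show that no choice of convex majorants can turn their convergence theorem into a polynomial iteration bound. For each depth $L$ and each width $N=2k+2$ with $k$ even, we construct a least-squares problem with $O(N^2L)$ samples for a fully connected hard sigmoid network. Near a global minimizer, the training loss is smooth and strongly convex with condition number polynomial in $N$ and $L$, so gradient descent converges there in polynomially many steps. Fix a penalty parameter that is at least inverse polynomial, and start from a feasible point whose weights are drawn from a suitably small cube around the minimizer. With high probability, every polygonal path in the initial sublevel set of the penalized objective needs $k^L/\mathrm{poly}(N,L)$ segments to reach a certain inverse polynomial stationarity tolerance. Conversely, $(2N+1)^L\,\mathrm{poly}(N,L)$ segments suffice. In the same setting and for large depth, the algorithm of Cui, He, and Pang needs $k^{2L}/\mathrm{poly}(N,L)$ iterations if its proximal parameter is at least inverse polynomial. For ReLU networks we prove a narrower exponential bound, which covers proximal descent methods from one explicit starting point.

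**Key words.** deep neural network, exact penalization, majorization-minimization, iteration complexity, lower bound

**AMS subject classifications.** 90C26, 90C60, 49J52, 68T07

## 1. Introduction

A feed-forward network alternates affine maps with a scalar activation function. When the activation is piecewise affine, the training loss is neither convex nor differentiable. One way to handle it rigorously is to make the output of every neuron on every sample an optimization variable. Each layer equation then involves only two adjacent layers, and convex programming can be applied step by step. The algorithm, however, must now move the neuron outputs along with the weights. This paper determines how expensive that can be.

Consider a network with $L$ layers of widths $N_1,\ldots,N_L$, where $N_L=1$, and with parameters $\theta\triangleq\{(W^\ell,w^\ell)\}_{\ell=1}^L$. Its output on an input $x\in\mathbb R^{N_0}$ is

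$$\psi(\theta;x)\triangleq u^L,\qquad u^0=x,\qquad u^\ell=\sigma(W^\ell u^{\ell-1}+w^\ell),\quad \ell=1,\ldots,L, \tag{1.1}$$

where $\sigma$ acts componentwise. Except in section 6, $\sigma$ is the symmetric hard sigmoid $\sigma(t)\triangleq\max(-1,\min(1,t))$. The version with range $[0,1]$ differs only by an affine change of the variables and labels. Given samples $\{(x^s,y_s)\}_{s=1}^S$, the training problem is

$$\underset{\theta}{\text{minimize}}\quad f(\theta)\triangleq\frac1{2S}\sum_{s=1}^S\big(\psi(\theta;x^s)-y_s\big)^2. \tag{1.2}$$

Auxiliary variables for (1.2) have been combined with quadratic penalties [5], alternating direction methods [15], and block coordinate descent [18]. Cui, He, and Pang [6] use an $\ell_1$-penalty. They prove that it is exact for d(irectional)-stationary points under boundedness assumptions, and that the accumulation points of a majorization-minimization (MM) algorithm are d-stationary for the penalized problem. They give no rate, and they remark that their majorant is only one of several possibilities. Further exact penalty results appear in [12, 9]. Jin, Wang, and Chen [10] obtain an $O(\epsilon^{-2})$ iteration bound for approximate d-stationarity of a regularized $\ell_1$-penalized problem, with problem-dependent constants. These results leave open whether a better majorant could give a bound polynomial in the size of the network, at least where (1.2) itself is easy.

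The negative results known to us address other questions. Tian and So [17] study the hardness of testing stationarity. Shamir [14] proves that gradient descent on scalar deep linear networks can take time exponential in the depth. Goemaere et al. [7] identify an exponential decay of signals in gradient updates of the auxiliary variables under a quadratic penalty. The last two results concern particular update rules, and they do not limit a method that solves a convex program in all the variables at each iteration.

Our goal is a lower bound that holds for every majorant. Throughout, the loss is quadratic, the weights are unconstrained, and the penalty parameter $\rho$ is fixed during a run. There are three contributions.

First, for width $N=2k+2$ with $k$ even, we construct data for which $f$ is strongly convex and polynomially conditioned near a global minimizer $\theta_*$. Suppose that $\rho$ is at least inverse polynomial in $NL$, and take feasible starting points with weights in a suitably small cube around $\theta_*$. From most of these points, every convex majorization method needs $k^L/\mathrm{poly}(N,L)$ iterations to bring $\|\nabla f\|$ below an inverse polynomial tolerance (Theorem 5.1 and Corollary 5.2). The bound counts the segments of a path in a sublevel set, so it holds even for a method that knows $\theta_*$. For the algorithm of [6] with proximal parameter at least inverse polynomial, the bound improves to $k^{2L}/\mathrm{poly}(N,L)$ at large depth.

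Second, descent paths with $(2N+1)^L\,\mathrm{poly}(N,L)$ segments exist on these instances (Proposition 5.3). Thus the least number of segments is $\Theta(N)^L$, up to polynomial factors.

Third, we give a ReLU network of width two with four samples. From one explicit starting point with small residuals, gradient descent halves the loss in $O(L)$ steps. From the same point, the algorithm of [6] with proximal parameter $\delta$ removes only an $O(2^{-L})$ fraction of the loss in $\delta2^L$ steps (Theorem 6.1).

The main construction can be summarized as follows. One sample, the *passenger*, is fitted exactly by all parameters near $\theta_*$, so it does not affect $f$ there. Its hidden states nevertheless iterate a sawtooth map, and a small change of the weights makes them oscillate exponentially often. A descent path for the penalized objective has to trace these oscillations, unless it first changes the weights enough to destroy the sawtooth. The other samples, the *anchors*, prevent this. The main difficulty is to determine every weight from the anchors with constants polynomial in the depth, in a network that expands exponentially along the passenger.

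Several ingredients are borrowed. Iterated sawtooth maps and the counting of their pieces are used by Telgarsky [16] to study expressive power. Forcing a method to follow a zigzag goes back to Klee and Minty [11], and counting segments in a neighborhood of a curve is the technique of [1, 2] for interior point methods. Making a computation invertible by adding outputs that are later discarded is an idea from reversible computing [3]. Recovering weights from activation boundaries is familiar from work on identifiability [13]; see also [4, 8].

## 2. Descent methods for the penalized problem

Let $z\triangleq(\theta,u)$, where $u$ collects vectors $u^{s;\ell}\in\mathbb R^{N_\ell}$, and put $u^{s;0}\triangleq x^s$. Define the residuals

$$r^{s;\ell}(z)\triangleq u^{s;\ell}-\sigma(W^\ell u^{s;\ell-1}+w^\ell),$$

and let $r(z)$ be the vector of all of them. For the squared loss, the penalized objective of [6, (3.1)] is

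$$\Psi_\rho(z)\triangleq\frac1S\sum_{s=1}^S\Big[\tfrac12(u^{s;L}-y_s)^2+\rho\sum_{\ell=1}^L\|r^{s;\ell}(z)\|_1\Big]. \tag{2.1}$$

A point is *feasible* if $r(z)=0$. Each $\theta$ has a unique feasible extension $z(\theta)$, and $\Psi_\rho(z(\theta))=f(\theta)$. Unmarked norms are Euclidean for vectors and spectral for matrices. For $\tau>0$, define the tube

$$\mathcal T(\tau)\triangleq\Big\{z\ \Big|\ \|r(z)\|_\infty\le\tau\ \text{ and }\ |u^{s;L}-y_s|\le\tau\text{ for all }s\Big\}.$$

Our lower bounds apply to sequences $\{z^\nu\}$ with either of the following properties.

**(D1)** $\Psi_\rho(z)\le\Psi_\rho(z^0)$ for every $\nu$ and every $z$ on the segment $[z^\nu,z^{\nu+1}]$.

**(D2)** For a given $\delta>0$ and every $\nu$,
$$\Psi_\rho(z^\nu)+\frac\delta2\sum_{i<\nu}\|z^{i+1}-z^i\|^2\le\Psi_\rho(z^0).$$

A *convex majorization method* chooses at each iteration a convex function $\widehat\Psi_\nu\ge\Psi_\rho$ with $\widehat\Psi_\nu(z^\nu)=\Psi_\rho(z^\nu)$, and then a point $z^{\nu+1}$ with $\widehat\Psi_\nu(z^{\nu+1})\le\widehat\Psi_\nu(z^\nu)$. These choices are otherwise arbitrary. The value $+\infty$ is allowed, so convex block updates and trust region constraints are included.

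The algorithm of [6] needs a separate check, because it carries epigraph variables $m$ and also tries majorants that do not touch $\Psi_\rho$ at the current iterate. It starts from a feasible point, for which we take $m^0=0$.

**PROPOSITION 2.1.** (a) *Every convex majorization method satisfies* (D1). (b) *Algorithm MM of* [6], *with fixed $\rho,\delta>0$, with $m^0=0$, and with any active-set tolerance $\varepsilon\ge0$, satisfies* (D2).

*Proof.* For (a), convexity gives $\Psi_\rho\le\widehat\Psi_\nu\le\Psi_\rho(z^\nu)$ on $[z^\nu,z^{\nu+1}]$, and induction applies.

For (b), let $E(z,m)$ be (2.1) with each absolute residual replaced by its epigraph variable. Each subproblem minimizes

$$E(z,m)+\tfrac\delta2\|z-z^\nu\|^2+\tfrac\delta2\|m-m^\nu\|^2$$

subject to $m$ dominating a componentwise majorant of $|r(z)|$. Hence $m^\nu\ge|r(z^\nu)|$ and $E(z^\nu,m^\nu)\ge\Psi_\rho(z^\nu)$. One of the subproblems uses exactly active indices. Its majorant equals $|r|$ at $z^\nu$, so $(z^\nu,m^\nu)$ is feasible for it. The algorithm selects the subproblem with the least optimal value, and therefore

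$$E(z^{\nu+1},m^{\nu+1})+\tfrac\delta2\|z^{\nu+1}-z^\nu\|^2\le E(z^\nu,m^\nu).$$

Summing and using $E(z^0,0)=\Psi_\rho(z^0)$ gives (D2). ∎

## 3. Construction of the training problem

Fix $L\ge2$ and an even integer $k\ge2$. Let $N_0=\cdots=N_{L-1}=N\triangleq2k+2$.

We call a quantity *moderate* if its norm is at most $(NL)^C$ for an absolute constant $C$. We write $O^*(\eta)$ for a quantity bounded by a moderate multiple of $\eta$. A statement holds *for small $\eta$* if it holds whenever $\eta\le(NL)^{-C}$, for a suitable absolute constant $C$. All such constants are uniform over layers, neurons, and samples.

**3.1. The network.** Let $\lambda\triangleq4k$. Indexing $\mathbb R^k$ by $i=0,\ldots,k-1$, let $\mathbf 1$ be the vector of ones, $\alpha_i\triangleq(-1)^i$, and $\iota_i\triangleq i$. Then $\alpha^T\mathbf 1=0$ and $\alpha^T\iota=-k/2$. The sawtooth map is

$$F(t)\triangleq\lambda\Big(1-\sum_{i=0}^{k-1}(-1)^i\sigma(t-2i)\Big).$$

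It equals $(-1)^{i+1}\lambda(t-2i)$ on $[2i-1,2i+1]$ and is constant outside $[-1,2k-1]$. Thus $F$ is $\lambda$-Lipschitz, and

$$F(t)=-\lambda t\ \text{ on }[-1,1],\qquad F(2i-1)=(-1)^i\lambda\ \text{ for }i=0,\ldots,k. \tag{3.1}$$

We implement $F$ with a matrix whose powers do not grow. Let

$$M\triangleq-\lambda\mathbf 1\alpha^T,\qquad G\triangleq\operatorname{diag}(\lambda-2i)_{i=0}^{k-1},\qquad J\triangleq\begin{bmatrix}M&G\\G^{-1}&-G^{-1}MG\end{bmatrix}.$$

Since $M^2=0$, block multiplication gives $J^2=I$. Moreover, $G\mathbf 1=\lambda\mathbf 1-2\iota$ and $MG\mathbf 1=-\lambda k\mathbf 1$. Hence

$$J\begin{pmatrix}v\\\mathbf 1\end{pmatrix}=\begin{pmatrix}\lambda(1-\alpha^Tv)\mathbf 1-2\iota\\G^{-1}(v+\lambda k\mathbf 1)\end{pmatrix}. \tag{3.2}$$

If $\|v\|_\infty\le2$, every entry of the lower block is at least $k-2/\lambda\ge7/4$.

In each hidden layer, we call the first $k$ neurons *folding neurons*, the next $k$ *discard neurons*, and the last two *marker neurons*. The markers will let a sample saturate one chosen neuron and no other. There are $H\triangleq N(L-1)$ hidden neurons. Distribute the $H$ unit row vectors

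$$\big(\cos(i\pi/H),\ \sin(i\pi/H)\big),\qquad i=0,\ldots,H-1,$$

among the rows of matrices $B_\ell\in\mathbb R^{2k\times2}$ and $R_\ell\in\mathbb R^{2\times2}$, $\ell=1,\ldots,L-1$, using each vector once. Give $R_\ell$ the indices $\ell-1$ and $\ell-1+H/2$, so that it is orthogonal. The remaining assignment is arbitrary. Set $A_0\triangleq I$ and

$$A_\ell\triangleq\begin{bmatrix}J^{\ell-1}&B_\ell\\0&R_\ell\end{bmatrix},\qquad\text{so that}\qquad A_\ell^{-1}=\begin{bmatrix}J^{\ell-1}&-J^{\ell-1}B_\ell R_\ell^T\\0&R_\ell^T\end{bmatrix}.$$

Both matrices are moderate because $J^2=I$. For a hidden neuron $h=(\ell,j)$, let $a_h^T$ be row $j$ of $A_\ell$ and let $d_h$ be column $j$ of $A_\ell^{-1}$. Then $a_h^Td_h=1$.

We next choose a vector $c$ that defines the output layer. Write $\mathbf e_i$ for the standard unit vectors, numbered from one, and let $c^0\triangleq(2(J^{L-2})^T\mathbf e_{k+1},0,0)\in\mathbb R^N$. The first $2k$ entries of $(c^0)^TA_{L-1}^{-1}$ form the row $2\mathbf e_{k+1}^T$. Choose $\kappa\in(0,1/4]$, with $1/\kappa$ moderate, such that every $c\in c^0+[-\kappa,\kappa]^N$ satisfies

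$$\|(c-c^0)^TA_{L-1}^{-1}\|_1\le1/8. \tag{3.3}$$

Since $\|d_h\|_\infty\ge1/\|a_h\|_1$, the inequality $|c^Td_h|\le\beta$ holds on at most a fraction $\beta\|a_h\|_1/\kappa$ of this cube. Take $\beta\triangleq\kappa/(2H\max_h\|a_h\|_1)$. A union bound gives a vector $c$ in the cube such that

$$|c^Td_h|>\beta\quad\text{for every hidden neuron }h. \tag{3.4}$$

Here $1/\beta$ is moderate. Fix this $c$ and put $A_L\triangleq c^T$. The parameter $\theta_*$ is

$$W_*^\ell\triangleq A_\ell A_{\ell-1}^{-1},\qquad w_*^\ell\triangleq0,\qquad\ell=1,\ldots,L.$$

In particular,

$$W_*^\ell=\begin{bmatrix}J&(B_\ell-JB_{\ell-1})R_{\ell-1}^T\\0&R_\ell R_{\ell-1}^T\end{bmatrix},\qquad 2\le\ell\le L-1. \tag{3.5}$$

**3.2. The samples.** The passenger has input $(-2\iota,\,2\cdot\mathbf 1,\,0,\,0)$ and label $1$.

To define the anchors, let $q_h$ be obtained from $a_h$ by setting its first $2k$ entries to zero. With $\Delta\triangleq2/H^2$, we have

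$$a_h^Tq_h=1,\qquad|a_{h'}^Tq_h|\le\cos(\pi/H)\le1-\Delta\quad(h'\ne h),\qquad|c^Tq_h|\le\tfrac12. \tag{3.6}$$

The anchors form $2H+1$ clusters. The central cluster has center $0$, and cluster $(h,\pm)$ has center $\pm(1+\eta_1)q_h$. Each cluster consists of its center and the $N$ points obtained by adding $\eta_2\mathbf e_i$, $i=1,\ldots,N$. An anchor $x$ has label $\psi(\theta_*;x)$. Altogether,

$$S=(2H+1)(N+1)+1\le2N(N+1)L.$$

We use the word *preactivation* for the argument of $\sigma$ at a neuron.

**LEMMA 3.1.** *There are $\eta_1,\eta_2>0$ with moderate reciprocals such that the following holds at $\theta_*$. On cluster $(h,\pm)$, the preactivation of $h$ has sign $\pm$ and absolute value at least $1+\eta_1/2$. All other preactivations of all anchors, including those at the output, have absolute value at most $1-\Delta/2$.*

*Proof.* Put $\eta_2\triangleq\eta_1/(2\max_h\|a_h\|)$. As long as no neuron has saturated, the preactivations of layer $\ell$ are $A_\ell x$. For the central cluster these are $O^*(\eta_1)$, which proves the claim for that cluster.

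Let $x$ belong to cluster $(h,\pm)$, with $h$ in layer $\ell$. Then $\pm a_h^Tx\in[1+\eta_1/2,1+3\eta_1/2]$. Both $x$ and

$$x'\triangleq x-(a_h^Tx\mp1)d_h$$

equal $\pm q_h+O^*(\eta_1)$. For small $\eta_1$, (3.6) gives the claim through layer $\ell$. The output of that layer is $\sigma(A_\ell x)=A_\ell x'$. The later preactivations are therefore $A_ix'$ for $i>\ell$, and (3.6) applies to them as well. ∎

## 4. Behavior near the global minimizer

For $\eta>0$, let $\mathbb B(\eta)\triangleq\{\theta\mid\|\theta-\theta_*\|_\infty\le\eta\}$, where $\theta$ is regarded as a vector.

We will twice use the following estimate. Suppose that all products of consecutive factors in a list of at most $L$ matrices have norm at most $Q\ge1$. If each factor is perturbed by at most $\eta\le1/(QL)$ in norm, then each such product changes by at most

$$Q\big((1+Q\eta)^L-1\big)\le2Q^2L\eta. \tag{4.1}$$

Indeed, in the expansion of the perturbed product, a term containing $j$ perturbations has norm at most $Q^{j+1}\eta^j$.

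**4.1. The anchors.** For an anchor $s$, let $\psi_s(\theta,r)$ be the output of the recursion

$$u^0=x^s,\qquad u^\ell=\sigma(W^\ell u^{\ell-1}+w^\ell)+r^\ell.$$

Thus every point $z$ satisfies $u^{s;L}=\psi_s\big(\theta,(r^{s;\ell}(z))_{\ell}\big)$.

**LEMMA 4.1.** *For small $\eta$, the following holds on the set where $\theta\in\mathbb B(\eta)$ and $\|r\|_\infty\le\eta$. Each anchor keeps the activation pattern of Lemma 3.1, and $\psi_s$ is a polynomial with moderate first and second derivatives.*

*Proof.* Freeze the pattern, which gives the recursion

$$u^\ell=D_\ell(W^\ell u^{\ell-1}+w^\ell)+b_\ell+r^\ell.$$

Here $D_\ell$ is diagonal with entries in $\{0,1\}$, and $b_\ell$ has entries in $\{0,\pm1\}$. If neuron $h$ of layer $\ell$ is saturated, then $D_\ell A_\ell=A_\ell(I-d_ha_h^T)$. At most one neuron is saturated, so the products telescope:

$$D_\ell W_*^\ell\cdots D_{i+1}W_*^{i+1}=A_\ell\,\Pi\,A_i^{-1},\qquad\Pi\in\{I,\ I-d_ha_h^T\}.$$

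These products are moderate. By (4.1), they remain moderate on $\mathbb B(\eta)$ for small $\eta$.

Each state of the frozen recursion is a sum of at most $L+1$ such products applied to moderate vectors, so it is moderate. Each first or second partial derivative of a state is either zero or a product of at most three entries of these matrix products and states. Hence these derivatives are moderate too.

The frozen preactivations consequently move by $O^*(\eta)$. For small $\eta$, this is less than the margins in Lemma 3.1. Induction over the layers then shows that the frozen and true recursions coincide. ∎

The next lemma shows that the anchors determine every parameter. Its proof estimates each neuron directly from the data, so errors do not compound across layers.

**LEMMA 4.2.** *For a direction $\dot\theta$, let $\mu\triangleq\max_s|\nabla_\theta\psi_s(\theta_*,0)^T\dot\theta|$, where $s$ ranges over the anchors. Then $\|\dot\theta\|=O^*(\mu)$.*

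*Proof.* Consider the linear network obtained by replacing $\sigma$ with the identity. Let $V^\ell(\theta;x)$ be the state of its layer $\ell$, and let $V_h(\theta;x)$ be the component belonging to $h=(\ell,j)$. Let $\Gamma_h(\theta)$ be entry $j$ of the row $W^L\cdots W^{\ell+1}$. At $\theta_*$, we have $V^\ell=A_\ell x$ and $\Gamma_h=c^Td_h$.

By Lemma 4.1, for $\theta$ near $\theta_*$ the true output equals $V^L$ on the central cluster and $V^L-\Gamma_h(V_h\mp1)$ on cluster $(h,\pm)$. Let a dot denote differentiation at $\theta_*$ along $\dot\theta$. The derivatives of these outputs are $\dot V^L(x)$ and

$$\phi_h^\pm(x)\triangleq\dot V^L(x)-\dot\Gamma_h\,(a_h^Tx\mp1)-(c^Td_h)\,\dot V_h(x). \tag{4.2}$$

Each is an affine function of $x$ that is bounded by $\mu$ in absolute value on its cluster. Taking differences within the cluster shows that all its coefficients are $O^*(\mu)$.

Since $\phi_h^+-\phi_h^-=2\dot\Gamma_h$, we obtain $\dot\Gamma_h=O^*(\mu)$. Now (4.2) and (3.4) show that the coefficients of $\dot V_h$ are $O^*(\mu)$ for every $h$. Finally, with $\dot V^0=0$,

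$$\dot W^\ell A_{\ell-1}x+\dot w^\ell=\dot V^\ell(x)-W_*^\ell\dot V^{\ell-1}(x),\qquad\ell=1,\ldots,L.$$

The right-hand side has coefficients $O^*(\mu)$, and $A_{\ell-1}^{-1}$ is moderate. Hence $\dot W^\ell$ and $\dot w^\ell$ are $O^*(\mu)$. ∎

**LEMMA 4.3.** *For small $\eta$ and $\tau$, every $z\in\mathcal T(\tau)$ with $\theta\in\mathbb B(\eta)$ satisfies $\|\theta-\theta_*\|=O^*(\tau)$.*

*Proof.* For each anchor, $|u^{s;L}-\psi_s(\theta_*,0)|\le\tau$. Lemma 4.1 and Taylor's theorem give

$$\nabla_\theta\psi_s(\theta_*,0)^T(\theta-\theta_*)=O^*(\tau)+O^*(\|\theta-\theta_*\|^2).$$

By Lemma 4.2, $\|\theta-\theta_*\|\le O^*(\tau)+O^*(\eta)\|\theta-\theta_*\|$. For small $\eta$, the last term can be absorbed into the left-hand side. ∎

**4.2. The passenger.** Write the passenger's variables in hidden layer $\ell$ as $(v^\ell,g^\ell,\xi^\ell)$, for the folding, discard, and marker neurons, respectively. Define

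$$t_1(z)\triangleq0,\qquad t_{\ell+1}(z)\triangleq\lambda(1-\alpha^Tv^\ell),\quad\ell=1,\ldots,L-1. \tag{4.3}$$

These are affine functions of $z$. Near the feasible set, they follow the sawtooth map approximately.

**LEMMA 4.4.** *For small $\eta$, suppose that $\theta\in\mathbb B(\eta)$ and $\|r(z)\|_\infty\le\eta$. Then the passenger's preactivations exceed $1$ at the discard neurons and at the output, are $O^*(\eta)$ at the marker neurons, and equal $t_\ell-2i+O^*(\eta)$ at folding neuron $i$ of layer $\ell$. Moreover,*

$$t_{\ell+1}=F(t_\ell)+O^*(\eta),\qquad\ell=1,\ldots,L-1. \tag{4.4}$$

*Proof.* The input is moderate, and every hidden variable has absolute value at most $1+\eta\le2$. Thus, with the variables $u$ held fixed, replacing $\theta$ by $\theta_*$ changes each preactivation by $O^*(\eta)$.

The marker rows of $W_*^\ell$ act only on the preceding marker variables, and they do so by an orthogonal matrix. Since $|\sigma(t)|\le|t|$, we have $\|\xi^\ell\|\le\|\xi^{\ell-1}\|+O^*(\eta)$, with $\xi^0=0$. Summing over at most $L$ layers shows that all marker variables and marker preactivations are $O^*(\eta)$.

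The first $2k$ preactivations of layer 1 are $(t_1\mathbf 1-2\iota,\,2\cdot\mathbf 1)+O^*(\eta)$, as claimed. Suppose that the discard preactivations of a layer $\ell\le L-2$ exceed $1$. Then $\|g^\ell-\mathbf 1\|_\infty\le\eta$. By (3.5), the first $2k$ preactivations of layer $\ell+1$ are $J(v^\ell,\mathbf 1)+O^*(\eta)$. By (3.2), the folding ones have the claimed form, and the discard ones are at least $7/4-O^*(\eta)>1$. This induction carries forward only the fact of saturation, so its constants do not grow with $\ell$.

By the choice of $c^0$ and (3.3), the output preactivation is at least $2-\frac14-O^*(\eta)>1$. Finally, $v_i^\ell=\sigma(t_\ell-2i)+O^*(\eta)$, and substitution in (4.3) gives (4.4). ∎

**LEMMA 4.5.** *For small $\gamma>0$ and $2\le j\le L$, the parameters $\theta$ satisfying*

$$|t_\ell(z(\theta))|\le\tfrac12\quad\text{for all }\ell\le j \tag{4.5}$$

*occupy at most a fraction $\lambda^{1-j}/\gamma$ of the volume of $\mathbb B(\gamma)$.*

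*Proof.* Fix all parameters except the bias $b$ of folding neuron $0$ in layer 1. By Lemma 4.4, condition (4.5) determines the passenger's activation pattern in layers $1,\ldots,j-1$. Folding neuron $0$ and the markers are unsaturated, the other folding neurons equal $-1$, and the discard neurons equal $1$.

On the set of $b$ satisfying (4.5), $t_j$ therefore agrees with a single affine function of $b$. Its slope is $-\lambda$ times the upper left entry of $X_{j-1}\cdots X_2$, where $X_\ell$ is the $3\times3$ principal submatrix of $W^\ell$ on the unsaturated neurons. For $j=2$ this product is the identity.

At $\theta_*$, the matrix $X_\ell/\lambda$ is moderate and block upper triangular, with diagonal blocks $-1$ and $R_\ell R_{\ell-1}^T/\lambda$. Both blocks have norm at most one. Consecutive products of these matrices are therefore moderate, and their upper left entries are $\pm1$. By (4.1), those entries have absolute value at least $1/2$ throughout $\mathbb B(\gamma)$ for small $\gamma$.

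The slope thus has absolute value at least $\lambda^{j-1}/2$. Hence (4.5) confines $b$ to an interval of length at most $2\lambda^{1-j}$. Since $b$ ranges over an interval of length $2\gamma$, Fubini's theorem completes the proof. ∎

## 5. The lower bound

The main theorem is a statement about paths in the tube. It refers neither to an algorithm nor to a penalty parameter, and it places no prior bound on the weights along a path.

**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, let $k\ge2$ be even, and put $N=2k+2$ and $K\triangleq(NL)^C$. For the hard sigmoid problem of section 3, the entries of $\theta_*$ and of the data are bounded by $K$ in absolute value, and the following statements hold.*

(a) *We have $f(\theta_*)=0$. On a neighborhood of $\mathbb B(1/K)$, the function $f$ is a polynomial and $K^{-1}I\preceq\nabla^2f\preceq KI$.*

(b) *If a continuous path in $\mathcal T(K^{-2})$ starts with $\theta\in\mathbb B(1/K)$, then $\theta\in\mathbb B(1/K)$ along the entire path.*

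(c) *Let $p\in(0,1)$, $\gamma\in(0,1/K]$, and $T\triangleq\lfloor p\gamma k^{L-5}\rfloor$. There is a set $\mathcal G\subseteq\mathbb B(\gamma)$ of relative volume at least $1-p$ with the following property. Every polygonal path in $\mathcal T(K^{-2})$ that starts at $z(\theta^0)$ with $\theta^0\in\mathcal G$ and ends at a point $z$ with*

$$\|\theta-\theta_*\|_\infty\le p\gamma/K\quad\text{and}\quad\|r(z)\|_\infty\le p\gamma/K \tag{5.1}$$

*has at least $T$ segments and Euclidean length at least $T/N$.*

*Proof.* Choose a moderate $K_1\ge1$ that bounds the factors hidden by $O^*$ in Lemmas 4.3 and 4.4, and such that all the lemmas of section 4 apply for $\eta,\tau,\gamma\le1/K_1$. We take $C$ large enough that $K\ge4\lambda^2K_1$, that $K$ bounds the entries of $\theta_*$ and the data, and that the estimates in Step 1 hold. For later use, we also require $K\ge\max(S,n,4N)$, where $n$ is the dimension of $\theta$.

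The proof has four steps. We first prove (a) and (b). We then compare the passenger's states at the two ends of the path, produce one full oscillation in an early layer, and count its descendants in the last hidden layer.

*Step 1.* By Lemma 4.4, the passenger contributes zero to $f$ on $\mathbb B(1/K_1)$. Hence $f(\theta_*)=0$. By Lemma 4.1, $f$ is a polynomial on that cube, and

$$\nabla^2f=\frac1S\sum_{\text{anchors }s}\big[\nabla_\theta\psi_s\nabla_\theta\psi_s^T+(\psi_s-y_s)\nabla_\theta^2\psi_s\big]$$

is moderate there. By Lemma 4.2, $\nabla^2f(\theta_*)$ is positive definite with a moderate inverse. Both $\psi_s-y_s$ and the change in $\nabla_\theta\psi_s$ are $O^*(\|\theta-\theta_*\|)$. Thus $\nabla^2f(\theta)-\nabla^2f(\theta_*)=O^*(\|\theta-\theta_*\|)$, and (a) follows for large $C$.

By Lemma 4.3, a point of $\mathcal T(K^{-2})$ with $\theta\in\mathbb B(1/K)$ satisfies $\|\theta-\theta_*\|_\infty\le K_1/K^2\le1/(2K)$. A continuous path in the tube therefore cannot reach the boundary of $\mathbb B(1/K)$. This proves (b).

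*Step 2.* Assertion (c) is trivial if $T=0$, so assume $T\ge1$. Let $j\ge2$ be the integer with

$$\lambda^{j-2}<\frac1{p\gamma}\le\lambda^{j-1}.$$

Since $k\le\lambda$, we have

$$k^{L-j-3}\ge p\gamma k^{L-5}\ge T\ge1. \tag{5.2}$$

In particular, $j+3\le L$. Let $\mathcal G$ be the subset of $\mathbb B(\gamma)$ on which (4.5) fails. By Lemma 4.5, its relative volume is at least $1-p$.

Consider a path as in (c). At its start, $|t_i|>1/2$ for some $i\le j$. By (b) and Lemma 4.4,

$$|t_{\ell+1}-F(t_\ell)|\le1\quad\text{along the whole path, for all }\ell<L. \tag{5.3}$$

At its end, (5.1) and (4.4) give $|t_{\ell+1}|\le\lambda|t_\ell|+K_1p\gamma/K$. Since $t_1=0$, the endpoint satisfies

$$|t_\ell|\le\frac{2K_1p\gamma\lambda^j}{K}\le\frac{2K_1\lambda^2}{K}\le\frac12\qquad\text{for all }\ell\le j+2. \tag{5.4}$$

*Step 3.* Call an interval of the path parameter a *sweep of $t_\ell$* if $t_\ell\le-1$ at one endpoint and $t_\ell\ge2k-1$ at the other. We show that some $t_\ell$ with $\ell\le j+3$ has a sweep.

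By continuity and (5.4), $t_i=\pm1/2$ at some time. If $t_i=-1/2$, then (3.1) and (5.3) give $t_{i+1}\ge\lambda/2-1\ge3$ at that time. If $t_i=1/2$, they give $t_{i+1}\le-3$. In that case (5.4) implies that $t_{i+1}=-1/2$ at a later time, when $t_{i+2}\ge3$.

In either case there is an index $m\le j+2$ such that $t_m$ is at least $3$ at some time and at most $1/2$ at the end. Thus $t_m$ takes the values $3$ and $1$. At those times, $t_{m+1}\ge\lambda-1\ge2k-1$ and $t_{m+1}\le1-\lambda\le-1$, respectively. Hence $t_{m+1}$ has a sweep.

*Step 4.* During a sweep of $t_\ell$ with $\ell<L$, the first hitting times of the values $-1,1,\ldots,2k-1$ occur in this order or in the reverse order. By (3.1) and (5.3), the values of $t_{\ell+1}$ at these $k+1$ times are alternately at least $\lambda-1$ and at most $1-\lambda$. Each sweep of $t_\ell$ therefore contains $k$ sweeps of $t_{\ell+1}$ with disjoint interiors. By Step 3 and (5.2), $t_L$ has at least $k^{L-j-3}\ge T$ sweeps with disjoint interiors.

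Choose a zero of $t_L$ in the interior of each of them. Any two chosen zeros are separated by a time at which $t_L\ne0$. Because $t_L$ is affine in $z$, they cannot lie on the same segment. Thus the path has at least $T$ segments.

Finally, $t_L$ is $\lambda\sqrt k$-Lipschitz and changes by at least $2k$ during a sweep. Each sweep therefore covers a length of at least $1/(2\sqrt k)\ge1/N$. This proves (c). ∎

**5.1. Consequences for majorization-minimization.** Since $f$ is smooth near $\theta_*$, its least directional derivative over unit directions is $-\|\nabla f\|$. A lower bound on $\|\nabla f\|$ therefore rules out approximate d-stationarity for (1.2).

**COROLLARY 5.2.** *In the setting of Theorem 5.1, let $\rho>0$, $p\in(0,1)$, and $0<\gamma\le K^{-6}\min(1,p\rho)$. Let $z^0=z(\theta^0)$ with $\theta^0\in\mathcal G$. Then*

$$\theta^\nu\in\mathbb B(1/K),\qquad\|\theta^\nu-\theta_*\|>\frac{p\gamma}K,\qquad\|\nabla f(\theta^\nu)\|>\frac{p\gamma}{K^2} \tag{5.5}$$

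*in each of the following cases:*

(a) *the sequence satisfies* (D1) *and $\nu<\lfloor p\gamma k^{L-5}\rfloor$;*

(b) *the sequence satisfies* (D2), *$\gamma\le K^{-6}\sqrt\delta$, $p\gamma k^{L-5}\ge1$, and $\nu<\delta p^2k^{2L-10}/K^4$.*

*Proof.* By Theorem 5.1(a), $\Psi_\rho(z^0)=f(\theta^0)\le Kn\gamma^2/2\le K^2\gamma^2/2$. Every $z$ with $\Psi_\rho(z)\le\Psi_\rho(z^0)$ consequently satisfies

$$|u^{s;L}-y_s|\le\sqrt S\,K\gamma\le K^{-4},\qquad\|r(z)\|_\infty\le K^3\gamma^2/\rho\le p\gamma K^{-3}. \tag{5.6}$$

In case (a), the path through the iterates thus lies in $\mathcal T(K^{-2})$. Theorem 5.1(b) gives the first assertion in (5.5). If the second failed, then $z^\nu$ would satisfy (5.1), contrary to Theorem 5.1(c). The third follows from the second by strong convexity.

In case (b), the iterates satisfy (5.6), and (D2) gives

$$\sum_i\|z^{i+1}-z^i\|^2\le K^2\gamma^2/\delta\le K^{-10}. \tag{5.7}$$

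We check by induction that the connecting segments lie in $\mathcal T(K^{-2})$. If the path up to $z^i$ does, then $\theta^i\in\mathbb B(1/K)$, so the entries of $\theta^i$ are at most $K+1$ in absolute value. On the next segment, each variable moves by at most $K^{-5}$, and the entries of $u$ are at most $3$ in absolute value. Each residual therefore changes by at most $(2+N(2K+1))K^{-5}\le K^{-3}$. Together with (5.6), this completes the induction.

If the second assertion in (5.5) failed, the path up to $z^\nu$ would have length at least $T/N\ge p\gamma k^{L-5}/(2N)$. By (5.7) and the Cauchy–Schwarz inequality, its squared length is at most $\nu K^2\gamma^2/\delta$. Hence

$$\nu\ge\frac{\delta p^2k^{2L-10}}{4N^2K^2}\ge\frac{\delta p^2k^{2L-10}}{K^4},$$

a contradiction. The other two assertions follow as in case (a). ∎

For example, fix $\rho$, $\delta$, and $p$, take width $N=6$, and choose $\gamma$ as large as the corollary permits. Draw $\theta^0$ uniformly from $\mathbb B(\gamma)$. For large $L$, with probability at least $1-p$, every convex majorization method needs $2^L/L^{O(1)}$ iterations to reach the tolerance $p\gamma/K^2=L^{-O(1)}$, and Algorithm MM needs $4^L/L^{O(1)}$. The set $\mathcal G$ does not depend on the method, and increasing $\rho$ does not weaken either bound.

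**5.2. Upper bounds on the same instances.** The next result confirms that (1.2) is easy from these starting points. It also shows that the base $k=N/2-1$ in Corollary 5.2(a) has the right order for the class (D1).

**PROPOSITION 5.3.** *In the setting of Theorem 5.1, let $\theta^0\in\mathbb B(K^{-3})$ and $\omega\in(0,1)$.*

(a) *Gradient descent on $f$ with step size $1/K$ reaches $f\le\omega f(\theta^0)$ within $\lceil K^2\log(1/\omega)\rceil$ steps.*

(b) *There is a feasible polygonal path from $z(\theta^0)$ to a point with $f\le\omega f(\theta^0)$ that has at most $S(2N+1)^L\lceil K^3\log(1/\omega)\rceil$ segments, and along which $\Psi_\rho$ is nonincreasing for every $\rho$.*

*Proof.* We have $f(\theta^0)\le K^{-4}/2$, whereas $f\ge K^{-3}/2$ on the boundary of $\mathbb B(1/K)$. Inside this cube, $f$ is nonincreasing along a gradient step or a coordinate gradient step of size $1/K$. Such steps therefore never leave the cube.

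Strong convexity gives $\|\nabla f\|^2\ge2f/K$. A gradient step thus decreases $f$ by at least $\|\nabla f\|^2/(2K)\ge f/K^2$, which proves (a). A step in a coordinate whose partial derivative is largest in absolute value decreases $f$ by at least $\|\nabla f\|^2/(2nK)\ge f/K^3$.

For (b), follow these coordinate steps and map the resulting path by $\theta\mapsto z(\theta)$. During one step, only one parameter changes. The states of a given sample are then piecewise affine in that parameter, and each layer divides each existing piece into at most $2N+1$ pieces. The common refinement over all samples has at most $S(2N+1)^L$ pieces. Along the path, $\Psi_\rho=f$. ∎

## 6. An example with the ReLU activation

In this section $\sigma(t)=\max(t,0)$ in every layer. A ReLU neuron can be rescaled without changing the network output, so Lemma 4.2 has no direct analogue, and we do not claim the bound for all sequences satisfying (D1). Property (D2), however, limits how far the weights can travel, and this makes anchors unnecessary.

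Let $L\ge4$, $N_0=2$, $N_1=1$, and $N_2=\cdots=N_{L-1}=2$. The two *upper samples* have inputs $(\pm1,1)$ and labels $\frac12\pm\gamma$. The two *lower samples* have inputs $(\pm1,-1)$ and label $0$. The initial parameter $\theta^0$ is given by

$$\begin{aligned}u^1&=\sigma(0\cdot x_1+x_2+2),\\u^2&=\big(\sigma(u^1-2),\ \sigma(2-u^1)\big),\\u^\ell&=\big(\sigma(u_1^{\ell-1}-u_2^{\ell-1}),\ \sigma(2u_2^{\ell-1}-1)\big),\qquad3\le\ell\le L-1,\\u^L&=\sigma\big(u_1^{L-1}-u_2^{L-1}-\tfrac12\big).\end{aligned}$$

All weights and biases are trainable. In layers $2,\ldots,L-1$, the upper samples have state $(1,0)$ and the lower samples have state $(0,1)$. Their outputs are $1/2$ and $0$, so $f(\theta^0)=\gamma^2/4$. Every preactivation has absolute value at least $1/2$.

**THEOREM 6.1.** *There are absolute constants $c_0,C_0>0$ such that the following holds for this ReLU problem whenever $\rho,\delta>0$ and $0<\gamma\le c_0\min(1,\rho,\sqrt\delta)/L$.*

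(a) *Gradient descent from $\theta^0$ with step size $1/(C_0L)$ satisfies $f(\theta^\nu)\le\big(1-\frac1{8C_0L}\big)^\nu f(\theta^0)$.*

(b) *Every sequence that starts at $z^0=z(\theta^0)$ and satisfies* (D2) *has*
$$f(\theta^\nu)\ge(1-C_02^{-L})f(\theta^0)\qquad\text{for all }\nu\le\delta2^L.$$

*Proof.* Here $O(\cdot)$ hides absolute constants only. Let $\eta\triangleq c_1/L$ for a sufficiently small absolute constant $c_1$. The constant $c_0$ is chosen afterwards. Let $a$ denote the first-layer weight on $x_1$.

*Step 1: The training loss.* Suppose that $\|\theta-\theta^0\|_\infty\le\eta$. For the upper samples, induction over $\ell=2,\ldots,L-1$ gives $u_1^\ell=1+O(L\eta)$ and $u_2^\ell=0$, and their activation pattern is unchanged. For the lower samples, $u_1^2=0$ and $u_1^\ell\le(1+\eta)u_1^{\ell-1}+\eta$, because the nonnegative state $u_2^{\ell-1}$ enters with a negative weight. Their output preactivation is at most $O(L\eta)-1/2<0$, so they contribute nothing to $f$.

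Thus $f=\frac18\|\Phi(\theta)-y\|^2$, where $\Phi$ and $y$ list the outputs and labels of the upper samples. The map $\Phi$ is polynomial in $O(L)$ variables, and its first and second partial derivatives are $O(1)$. Hence $\|\nabla^2f\|\le C_0L$ for large $C_0$.

Let $P\in[1/2,2]$ be the product of the weights on the active chain from layer 1 to the output. The two upper outputs differ by $2Pa$. The derivatives of $\Phi$ with respect to $a$ and $w^1$ are $P(1,-1)$ and $P(1,1)$. It follows that $\|\nabla f\|^2\ge f/4$.

A gradient step that stays in the cube decreases $f$ by at least $\|\nabla f\|^2/(2C_0L)$. This gives the contraction in (a), and also

$$\|\theta^{\nu+1}-\theta^\nu\|\le8\Big(\sqrt{f(\theta^\nu)}-\sqrt{f(\theta^{\nu+1})}\Big).$$

Such steps have total length at most $4\gamma$. The next step has length $O(\gamma)$, because $\|\nabla f\|=O(\sqrt{Lf})$. For small $c_0$, induction shows that all steps stay in the cube. This proves (a).

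*Step 2: The penalized objective.* Suppose that $R\triangleq\|z-z^0\|\le\eta$, and let $V\triangleq\|r(z)\|_1$. All preactivations computed from $z$ are within $O(\eta)$ of their initial values, so they keep their signs. The variable of an inactive neuron then equals its residual.

For the two lower samples, let $Q_\ell$ be the difference of their variables at the active neuron of layer $\ell$. Up to residuals from layers $\ell-1$ and $\ell$ with bounded coefficients, we have $Q_1=2a$, $|Q_2|\ge(1-\eta)|Q_1|$, and $|Q_\ell|\ge(2-\eta)|Q_{\ell-1}|$ for $3\le\ell\le L-1$. Also $|Q_{L-1}|\le2R$. Solving these inequalities backwards gives

$$|a|=O(2^{-L}R+V). \tag{6.1}$$

Let $D_\ell$ be the corresponding difference for the upper samples. Up to residual terms of the same kind, $D_1=2a$ and $|D_\ell|\le(1+\eta)|D_{\ell-1}|$. Hence $|D_L|\le C_1(2^{-L}R+V)$ for an absolute constant $C_1$.

The squared-error terms of the upper samples contribute at least $(2\gamma-D_L)^2/16\ge\gamma^2/4-\gamma|D_L|/4$ to $\Psi_\rho$. Taking $c_0$ so small that $2C_1\gamma\le\rho$, we obtain

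$$\Psi_\rho(z)\ge\Psi_\rho(z^0)-\tfrac14C_1\gamma2^{-L}R+\tfrac18\rho V. \tag{6.2}$$

*Step 3: The iterates.* Let $R_\nu$ and $V_\nu$ be the values of $R$ and $V$ at $z^\nu$. By (D2), each step has length at most $\gamma/\sqrt\delta\le\eta/2$. Suppose that $R_{\nu-1}\le\eta/2$ and $1\le\nu\le\delta2^L$. Then $R_\nu\le\eta$. Combining (6.2), (D2), and the Cauchy–Schwarz inequality gives

$$\frac{\delta R_\nu^2}{2\nu}+\frac{\rho V_\nu}8\le\frac{C_1\gamma2^{-L}R_\nu}4.$$

Therefore $R_\nu\le C_1\gamma/2\le\eta/2$ and $V_\nu\le2^{-L}R_\nu$. Since $R_0=0$, induction gives these bounds for all $\nu\le\delta2^L$.

By (6.1), the weight $a$ in $\theta^\nu$ is $O(2^{-L}\gamma)$. By Step 1, the true outputs of the upper samples differ by at most $4|a|$. Thus $f(\theta^\nu)\ge\gamma^2/4-\gamma|a|$, which proves (b). ∎

These are worst-case results, and they do not predict the behavior of the algorithm of [6] on typical data. They show that its convergence theorem admits no general iteration bound polynomial in the depth. For hard sigmoid networks, neither a different convex majorant nor a larger fixed penalty parameter removes the obstruction. The bounds do not cover methods that recompute the auxiliary variables by a forward pass after changing the weights, since such a step can violate both (D1) and (D2). On the instances of section 3, from the starting points of Corollary 5.2, a polynomial method must take some step whose segment leaves the initial sublevel set.
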